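# Minimax Regret of Unconstrained Logistic Regression: an Approximation Scheme with One Continuous Feature, Hardness with Two Categorical Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-design minimax regret of logistic regression with binary labels and unconstrained weights. It is the logarithm of a Shtarkov sum with $2^T$ terms, which is usually regarded as intractable. For every horizon $T$, dimension $d$ and feature sequence, we show that this sum equals $N\rho$. Here $N$ counts the linearly independent subsets of the features, and $\rho$ is the acceptance probability of a random trial that uses one maximum likelihood fit. Accepted trials are exact samples from the minimax optimal distribution.

Suppose that one coordinate of the features takes independent values with atoms of mass at most $\kappa$, while the other coordinates are fixed arbitrarily. Then $\rho\ge 1/(2T+2)$ with probability at least $1-2\kappa T$. On this event, and also for all features in general position, a randomized algorithm computes the minimax regret within any additive error $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. No relation between $d$ and $T$ is needed beyond $T\ge d$ in the case of general position.

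Some assumption on the features is necessary. For two categorical features, we prove that approximation within an additive error $cd$ is NP-hard, where $c>0$ is an absolute constant. Finally, the supremum of the regret over all features is exactly $\log\sum_{k\le d}\binom Tk$.

## 1. Introduction

In online logistic regression a learner assigns probabilities to labels $y_1,\dots,y_T\in\{-1,1\}$, one at a time, and pays the logarithmic loss. Each label comes with a feature vector $x_t\in\mathbb R^d$. In the fixed-design setting the whole sequence $x^T=(x_1,\dots,x_T)$ is known at the start. The learner is compared with the best weight vector in hindsight. The smallest excess loss that can be guaranteed for all label sequences is the *minimax regret* $r^*(x^T)$.

This number is the benchmark for every learning algorithm. It is also the penalty that the minimum description length principle assigns to the model (Rissanen, 1996). Model selection compares differences of code lengths, so the regret is needed with a small additive error, and for the features actually observed.

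Jacquet, Shamir and Szpankowski (2022) set the goal of evaluating $r^*(x^T)$ precisely for arbitrary features and growing dimension. Their approach was an asymptotic expansion with leading term $\frac d2\log T$. With unconstrained weights, no such expansion covers all features. For example, generic features have order $T^{d-1}$ separable label sequences when $d$ is fixed (Cover, 1965), so their regret is at least $(d-1)\log T-O(1)$. Direct evaluation requires $2^T$ logistic fits.

We ask when the minimax regret can be evaluated precisely by *any* efficient method. We show that a single continuous feature makes this possible in every dimension, and that purely categorical features can make it NP-hard.

**Table 1: Comparison of results (binary labels, unconstrained weights)**

| Features | Previous results | This paper |
|---|---|---|
| Arbitrary | $r^*\le\log\sum_{k\le d}\binom Tk$ (Chardon et al., 2026) | $r^*=\log N+\log\rho$ exactly |
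| General position, or one continuous coordinate as in Theorem 3 | Asymptotics for fixed $d$ and uniformly distributed features (Drmota et al., 2026a) | Error $\varepsilon$ in randomized polynomial time, with $d$ part of the input |
| Categorical | Expansion for fixed $d$ (Jacquet et al., 2021) | Error $cd$ is NP-hard for two factors |
| Worst case | Leading term as $T/d\to\infty$ (Chardon et al., 2026) | Exactly $\log\sum_{k\le d}\binom Tk$ for all $T,d$ |

**Our Contributions and Methods.** A logistic label can be generated by comparing $\langle x_t,w\rangle$ with a random threshold. The $T$ thresholds cut the weight space into cells, and each cell carries a label sequence. We observe that the Shtarkov sum is the expected number of cells that contain the maximum likelihood estimate of their own labels. A uniformly random cell can be drawn by choosing an independent set of features and solving one linear system. This gives an exact formula and an exact sampler (Theorem 2).

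The sampler is efficient if enough cells pass the test. A continuous feature can itself play the role of the thresholds, and this shows that a fraction $\Omega(1/T)$ of the cells pass, whatever the dimension (Theorem 3). Our main result, the approximation scheme of Theorem 4, follows. For features in general position it needs only $O(T/(d\varepsilon^2))$ logistic fits.

Without a continuous feature, ties between observations reduce the Shtarkov sum. We use such ties to encode graph coloring, which gives the hardness result (Theorem 5). The exact formula also determines the worst case (Theorem 6).

Our algorithms evaluate the minimax distribution on complete label sequences and sample from it. We do not claim an efficient algorithm for its sequential conditional probabilities.

**Related Work.** The representation of the regret as a sum is due to Shtarkov (1987). For bounded weights, logarithmic regret bounds were obtained by Kakade and Ng (2005), Foster et al. (2018) and Shamir (2020). Dowty (2014) studied the Fisher volume of logistic models. Drmota et al. (2026a,b) described how the regret grows with the weight bound, for fixed $d$ and uniformly distributed features.

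For arbitrary features and unconstrained weights, Qian et al. (2024) proved an $O(d\log T)$ bound and pointed to the exponential cost of normalized maximum likelihood. The closest work is Chardon, Pathak and Zhivotovskiy (2026). They use hyperplane arrangements to bound the Shtarkov sum by $\sum_{k\le d}\binom Tk$. Theorem 2 refines this inequality to an identity, and Theorem 6 shows that their bound is the exact supremum.

On the computational side, the multinomial Shtarkov sum can be found in linear time (Kontkanen and Myllymäki, 2007). Roos (2008) used Monte Carlo estimation of the regret in clustering. Koivisto (2006) proved hardness of selecting variables under the normalized maximum likelihood cost, which is a different problem from evaluating that cost. We know of no earlier approximation scheme for logistic regression with a running time polynomial in the dimension.

Two of our ingredients are known. The first is that the cells of a generic arrangement are counted by independent sets (Zaslavsky, 1975). Bijections of the kind in Lemma 1 appear in sample compression (Ben-David and Litman, 1998), and the nearest-point construction is used by Lofano and Paolini (2021). The second is the algorithm of Anari et al. (2024) for counting and sampling bases of a matroid.

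## 2. Problem Formulation and Notation

Logarithms are natural. Let $p(u)=1/(1+e^{-u})$, with $p(-\infty)=0$ and $p(\infty)=1$. For $y\in\{-1,1\}^T$ put
$$
P(y\mid w)=\prod_{t=1}^T p\big(y_t\langle x_t,w\rangle\big),\qquad \hat P(y)=\sup_{w\in\mathbb R^d}P(y\mid w).
$$
A learning algorithm is a distribution $Q$ on label sequences. By Shtarkov's theorem,
$$
r^*(x^T)=\min_Q\max_y\log\frac{\hat P(y)}{Q(y)}=\log S(x^T),\qquad S(x^T)=\sum_y\hat P(y).
$$
The minimum is attained by the normalized maximum likelihood distribution $P^*(y)=\hat P(y)/S(x^T)$. Note that $2^{-T}\le\hat P(y)\le1$.

We call $y$ *separable* if some $w$ satisfies $y_t\langle x_t,w\rangle>0$ for all $t$. Scaling $w$ shows that $\hat P(y)=1$ in this case.

Let $\mathcal I$ be the family of sets $I\subseteq\{1,\dots,T\}$ for which $(x_t)_{t\in I}$ is linearly independent. It includes the empty set. Write $N=N(x^T)=|\mathcal I|$. The features are in *general position* if $T\ge d$ and any $d$ of them are linearly independent.

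A *fit* assigns to each $y$ a vector $u(y)\in[-\infty,\infty]^T$ that is a limit of score vectors $(\langle x_t,w\rangle)_{t\le T}$. Its likelihood is $P_u(y)=\prod_t p(y_tu_t(y))$. By compactness there is a *maximum likelihood fit*, for which $P_u(y)=\hat P(y)$ for every $y$.

## 3. Main Results

### 3.1. An Exact Formula for General Features

For thresholds $z\in\mathbb R^T$, define the cell of a label sequence $y$ by
$$
C_z(y)=\{w:\ y_t(\langle x_t,w\rangle-z_t)>0\ \text{ for all }t\}.
$$
We first describe how to list the nonempty cells. For $I\in\mathcal I$, let
$$
w_I=\sum_{s\in I}\alpha_sx_s
$$
be the unique vector of this form with $\langle x_t,w_I\rangle=z_t$ for all $t\in I$. In particular $w_\emptyset=0$. Put
$$
e_t(I,z)=\begin{cases}\alpha_t,&t\in I,\\ \langle x_t,w_I\rangle-z_t,&t\notin I.\end{cases}
$$
Each $e_t(I,\cdot)$ is a nonzero linear form in $z$. For $t\in I$ it is a row of an inverse Gram matrix, and for $t\notin I$ its coefficient of $z_t$ is $-1$.

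We call $I$ *regular for $z$* if none of these $T$ forms vanishes at $z$. We then define labels by $Y_t(I,z)=\operatorname{sign}e_t(I,z)$. The following lemma is proved in Appendix A.

**Lemma 1.** *(i) The map $I\mapsto Y(I,z)$ is injective on the sets that are regular for $z$, and every label sequence in its image has a nonempty cell.*

*(ii) If every $I\in\mathcal I$ is regular for $z$, then every label sequence with a nonempty cell is in the image.*

Given a fit $u$, consider the following **trial**.

1. Draw $I$ uniformly from $\mathcal I$. Independently, draw i.i.d. thresholds $Z_1,\dots,Z_T$ with distribution function $p$.
2. Form the labels $Y=Y(I,Z)$ and compute $u(Y)$.
3. Accept if $Y_t\,(u_t(Y)-Z_t)>0$ for every $t$.

**Theorem 2.** *For all features $x^T$, every fit $u$ and every $y$,*
$$
\Pr[\,Y=y\text{ and the trial accepts}\,]=\frac{P_u(y)}{N(x^T)}. \tag{1}
$$
*In particular, let $\rho=\rho(x^T)$ be the acceptance probability for a maximum likelihood fit. Then*
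$$
r^*(x^T)=\log N(x^T)+\log\rho(x^T), \tag{2}
$$
*and the law of $Y$ given acceptance is exactly $P^*$.*

For example, let $d=1$ and $x_1=x_2=1$. There are $N=3$ cells. The two outer cells always pass the test. The middle cell has fitted weight $0$, so it passes when $Z_1Z_2<0$. This gives $S=2+\frac12$, the Bernoulli Shtarkov sum for two labels.

### 3.2. Continuous Features

The probability $\rho$ can be exponentially small. Taking $d$ orthogonal copies of the example gives $\rho=(5/6)^d$. One continuous coordinate prevents this.

**Theorem 3.** *(i) If the features are in general position, then $\rho\ge 2d/(T+d)$.*

*(ii) Let $x_t=(v_t,g_t)$, where $v_1,\dots,v_T\in\mathbb R^{d-1}$ are arbitrary fixed vectors. Let $g_1,\dots,g_T$ be independent, with $\Pr[g_t=a]\le\kappa$ for all $t$ and $a$. With probability at least $1-2\kappa T$,*
$$
\tfrac12N(v^T)\le S(x^T)\le N(x^T)\le(T+1)N(v^T), \tag{3}
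$$
*and hence $\rho\ge1/(2T+2)$.*

The vectors $v_t$ may contain an intercept, categorical variables, interactions and repetitions. Part (ii) includes atomless $g_t$, for which $\kappa=0$. It also includes a measurement of bounded density recorded to $O(\log T)$ binary places.

By (3), the regret equals $\log N(v^T)$ up to an error of $\log(T+1)$, independently of $d$. Our main theorem reduces the error to any $\varepsilon$.

**Theorem 4.** *Let the features be rational, with total encoding length $L$, and let $0<\varepsilon<1$. There are randomized algorithms with the following guarantees.*

*(i) The first outputs a number $\tilde r$ such that $|\tilde r-r^*(x^T)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(ii) The second outputs a label sequence whose law is within total variation distance $\varepsilon$ of $P^*$.*

*With probability at least $1-\varepsilon$, each stops within time $\mathrm{poly}(L,1/\varepsilon)/\rho(x^T)$. This is polynomial for all features in general position, and on the event (3).*

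The algorithms are correct for every input and need not be told which feature is continuous. Since $\log\hat P(y)$ can be approximated in polynomial time, part (i) also gives the stochastic complexity $-\log P^*(y)$ of any observed label sequence.

In general position the method is especially simple, because $I$ is a uniform subset of size at most $d$. An exact sample from $P^*$ then costs at most $(T+d)/(2d)$ maximum likelihood fits on average. An estimate of $r^*$ within $\varepsilon$, correct with probability $3/4$, costs $O(T/(d\varepsilon^2))$ fits.

The proofs of Theorems 2 and 3 use only that $p$ is a continuous distribution function with $p(-u)=1-p(u)$. These two theorems therefore also hold for probit regression.

### 3.3. Categorical Features

A *two-factor design* is the usual indicator encoding of two categorical features. The $d$ coordinates are split into two groups, and each $x_t\in\{0,1\}^d$ has exactly one nonzero entry in each group.

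**Theorem 5.** *There is an absolute constant $c>0$ such that approximating $r^*(x^T)$ within additive error $cd$ is NP-hard for two-factor designs. This remains true under either of the following restrictions:*

*(a) $T\le4d$;*

*(b) $T\ge d^K$, for any fixed integer $K\ge1$.*

In case (a) we have $r^*\le3d$, so approximation within a factor $1+c/3$ is also NP-hard. Case (b) includes the range $d=o(T^{1/3})$ considered by Jacquet et al. (2022). Unless $\mathrm P=\mathrm{NP}$, no formula computable in polynomial time has error $o(d)$ for all features in that range.

With a single categorical feature, the Shtarkov sum is a product of Bernoulli sums and is easy to evaluate. A second categorical feature makes the problem NP-hard. Adding a continuous feature makes it tractable again.

### 3.4. Worst-Case Features

Rescaling individual features does not change $N$. A suitable rescaling drives $\rho$ to one.

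**Theorem 6.** *For all features $x^T$,*
$$
\lim_{\lambda\to\infty}S(\lambda x_1,\lambda^2x_2,\dots,\lambda^Tx_T)=N(x^T).
$$
*Consequently, for all $T,d\ge1$,*
$$
\sup_{x^T}r^*(x^T)=\log\sum_{k=0}^d\binom Tk .
$$

A common rescaling of the features leaves $S$ unchanged. The supremum is therefore the same for features in the unit ball.

## 4. Analysis

### 4.1. Proof of Theorem 2

Almost surely, every $I\in\mathcal I$ is regular for $Z$. Fix $y$, and let $E_y$ be the event that $y_t(u_t(y)-Z_t)>0$ for all $t$. This event depends only on $Z$, and
$$
\Pr[E_y]=\prod_tp(y_tu_t(y))=P_u(y).
$$
On $E_y$ the cell $C_Z(y)$ is nonempty, because $u(y)$ is a limit of score vectors and the inequalities are strict. By Lemma 1, exactly one of the $N$ choices of $I$ then gives $Y=y$.

The event in (1) is $E_y\cap\{Y=y\}$, so its probability is $P_u(y)/N$. For a maximum likelihood fit, summing over $y$ gives $\rho=S/N$. Dividing (1) by $\rho$ gives $P^*(y)$. ∎

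### 4.2. Proof of Theorem 3

(i) By Cover (1965), features in general position have exactly
$$
C=2\sum_{k=0}^{d-1}\binom{T-1}k
$$
separable label sequences. Hence $S\ge C$. Pascal's rule gives
$$
N=C+\binom{T-1}d=C+\frac{T-d}{d}\binom{T-1}{d-1}\le\frac{T+d}{2d}\,C .
$$
The claim follows from $\rho=S/N$.

(ii) Apply the construction of Section 3.1 to the features $v^T$, with thresholds $z_t=-g_t$. A nonzero linear form in $g_1,\dots,g_T$ vanishes with probability at most $\kappa$. To see this, condition on all variables but one whose coefficient is nonzero.

Each independent set of $v^T$ thus fails to be regular with probability at most $\kappa T$. By Markov's inequality, with probability at least $1-2\kappa T$, at least half of these sets are regular.

On that event, Lemma 1(i) gives at least $N(v^T)/2$ distinct label sequences $y$ for which some $w$ satisfies
$$
y_t(\langle v_t,w\rangle+g_t)>0\quad\text{for all }t.
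$$
Each of them is separable for $x^T$, by the weight vector $(w,1)$. This proves the first inequality in (3).

The second inequality is $\rho\le1$. For the third, suppose that $(x_t)_{t\in I}$ is independent. Then $(v_t)_{t\in I}$ has rank at least $|I|-1$. So $I$ is an independent set of $v^T$ with at most one index added. ∎

### 4.3. Proof of Theorem 4

Let $\eta$ be the reciprocal of an integer, of size a sufficiently small constant times $\varepsilon$. We implement each step of the trial in polynomial time.

*The fit.* Appendix B gives a deterministic polynomial-time rule $y\mapsto\hat w(y)\in\mathbb Q^d$ with
$$
P(y\mid\hat w(y))\ge e^{-\eta}\hat P(y).
$$
We use the fit $u_t(y)=\langle x_t,\hat w(y)\rangle$. Identity (1) holds exactly for it.

*The independent set.* We use the following result of Anari et al. (2024). Consider a matroid on $T$ elements, given by an independence oracle.

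- Its number of bases can be estimated within a factor $1\pm\eta$, with failure probability $\delta$, in time $\mathrm{poly}(T,1/\eta,\log(1/\delta))$.
- A basis can be sampled within total variation distance $\tau$ of uniform in time $\mathrm{poly}(T,\log(1/\tau))$.

For each $k$ up to the rank of the features, the members of $\mathcal I$ of size $k$ are the bases of a truncated matroid. Gaussian elimination provides the oracle.

We compute, once, positive estimates $\tilde N_k$ of their numbers, with total failure probability at most $\eta$. Condition on success and put $\tilde N=\sum_k\tilde N_k$. In each trial, choose $k$ with probability $\tilde N_k/\tilde N$ and sample a set of size $k$ with $\tau=\eta2^{-T}$. Then $\tilde N=e^{O(\eta)}N$, and every $I\in\mathcal I$ is drawn with probability $e^{O(\eta)}/N$. Here $O(\eta)$ may have either sign.

*The thresholds.* The trial uses $Z$ only through the signs of the forms $e_t(I,Z)$ and $u_t(y)-Z_t$. Over all $I$, $y$ and $t$ there are at most $2T2^T$ such forms. For some polynomially bounded $q$, each has coefficients of magnitude at most $2^q$, and some $Z_s$ has a coefficient of magnitude at least $2^{-q}$.

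The density of $Z_s$ is at most $1/4$. Changing every threshold by at most $2^{-b}$ can therefore change the sign of a given form with probability at most $T2^{2q-b}$. Take $b$ polynomially large, and generate approximations of $Z_t=\log(U_t/(1-U_t))$ from polynomially many bits of uniform variables $U_t$. The outcome then agrees with that for exact thresholds, except with probability at most $\eta4^{-T}$.

Since $\hat P(y)/N\ge4^{-T}$, the implemented trial satisfies
$$
\Pr[\,Y=y\text{ and the trial accepts}\,]=e^{O(\eta)}\,\frac{\hat P(y)}N \tag{4}
$$
uniformly in $y$. Its acceptance probability is $\tilde\rho=e^{O(\eta)}\rho$.

*The algorithms.* For (ii), output the first accepted label sequence. By (4), its law is within $O(\eta)$ of $P^*$.

For (i), repeat the trial until $j=\eta^{-3}$ acceptances occur. The number $n$ of trials has mean $j/\tilde\rho$ and variance at most $j/\tilde\rho^2$. By Chebyshev's inequality, $n$ is within a factor $1\pm\eta$ of its mean with probability at least $1-\eta$. In that case
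$$
\tilde r=\log(\tilde Nj/n)=\log(N\rho)+O(\eta)=r^*(x^T)+O(\eta).
$$
The same bound on $n$ gives the running time of both algorithms. For a constant success probability, $j=O(\eta^{-2})$ suffices. ∎

### 4.4. Proof of Theorem 5

We reduce from gap 3-coloring (Petrank, 1994; for the regular version see Feige et al., 2002). There is a constant $\gamma>0$ for which it is NP-hard to distinguish the following two kinds of 5-regular graphs $G=(V,E)$:

- $G$ is 3-colorable;
- every 3-coloring of $G$ leaves at least $\gamma|E|$ edges monochromatic.

Put $n=|V|$, so that $|E|=5n/2$. Fix a constant $M\ge8$ so large that, with $\delta=1/(1+\sqrt M)$,
$$
\gamma\log M\ge144,\qquad (M+1)e^{-\delta M/3}\le M^{-1/4}. \tag{5}
$$

**The design.** The levels of the first factor are the vertices $v\in V$, with weights $b_v$. The levels of the second factor are the colors $i\in\{1,2,3\}$ and the pairs $(e,j)$ with $e\in E$ and $1\le j\le M$. We write their weights as $-a_i$ and $-a_{e,j}$.

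For an integer $m\ge M$, the observations form the following blocks.

- The block of a vertex $v$ has, for each color $i$, $m$ observations with score $b_v-a_i$.
- The block of an edge $e=uv$ has, for each $j\le M$, a pair of observations with scores $b_u-a_{e,j}$ and $b_v-a_{e,j}$.

Thus $d=n+3+M|E|\le3Mn$ and $T=3nm+2M|E|$. The choice $m=M$ gives restriction (a), and $m=d^K$ gives restriction (b). In both cases $\log m=O(\log n)$. Put
$$
A=m^{n/2}\,3^{M|E|}.
$$

**Colorable graphs.** Let $\chi$ be a proper coloring. Set $a_i=i\lambda$ and $b_v=\chi(v)\lambda+\beta_v$, and let $\lambda\to\infty$.

For $i\ne\chi(v)$, the observations with score $b_v-a_i$ have label $\operatorname{sign}(\chi(v)-i)$ with probability tending to one. Each pair in the block of $e=uv$ has three labelings whose probability can be made to tend to one. They are obtained by taking $a_{e,j}$ equal to $0$, $4\lambda$ or $(\chi(u)+\chi(v))\lambda/2$.

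The remaining $m$ observations at each vertex form a Bernoulli model with free parameter $\beta_v$. Hence
$$
S\ge3^{M|E|}\left[\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\right]^n\ge2^{-n/2}A. \tag{6}
$$
We used the standard fact that each summand is at least $1/\sqrt{2m}$.

**Graphs that are far from colorable.** Put $h=\frac12\log M$. Given the weights, call a vertex *far* if $|b_v-a_i|>h$ for all three colors. Call an edge $uv$ *short* if $|b_u-b_v|\le2h$. Let $F$ be the set of far vertices and $D$ the set of short edges.

Color each vertex outside $F$ by some $i$ with $|b_v-a_i|\le h$, and color $F$ arbitrarily. Every monochromatic edge is short or meets $F$. Therefore $|D|+5|F|\ge\gamma|E|$, and
$$
|D|+|F|\ge\gamma n/2. \tag{7}
$$
We show that each short edge and each far vertex costs a factor $M^{-1/4}$.

*Edge blocks.* Put $\theta=p((b_u-b_v)/2)$. By concavity of $\log p$, a pair labeled $(+,-)$ has probability at most $\theta^2$. A pair labeled $(-,+)$ has probability at most $(1-\theta)^2$.

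Maximize the likelihood of the block with $\theta$ restricted to a set $\Theta\subseteq[0,1]$, and sum over its labels. Grouping by the number $k$ of pairs with unequal labels bounds the result by
$$
\sum_{k=0}^M\binom Mk2^{M-k}\,\Phi_k,\qquad
\Phi_k=\sum_{l=0}^k\binom kl\sup_{\theta\in\Theta}\big[\theta^l(1-\theta)^{k-l}\big]^2 .
$$
Since $\binom kl\theta^l(1-\theta)^{k-l}\le1$, we always have $\Phi_k\le\sum_l\binom kl^{-1}\le3$.

For a short edge, $\theta\in[\delta,1-\delta]$. Then $\Phi_k\le(M+1)(1-\delta)^k$, and the sum is at most $(M+1)(3-\delta)^M$. By (5), an edge block contributes at most
$$
3\cdot3^M\ \text{ in general},\qquad 3^MM^{-1/4}\ \text{ if the edge is short}. \tag{8}
$$

*Discretizing the colors.* The vertex blocks share the parameters $a_1,a_2,a_3$. We reduce these to a finite set. Put $H=\log m>h$, and let $\psi(b)$ be the length of
$$
(-\infty,b]\cap\bigcup_{i=1}^3[a_i-H,a_i+H].
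$$
If $|b-a_i|\le H$, then $\psi(b)-\psi(a_i)=b-a_i$. Otherwise $\psi(b)-\psi(a_i)$ has the sign of $b-a_i$, and its magnitude lies between $H$ and $|b-a_i|$. In both cases, for $y=\pm1$,
$$
p\big(y(b-a_i)\big)\le(1+1/m)\,p\big(y(\psi(b)-\psi(a_i))\big).
$$

Let $b'_v=\psi(b_v)$, and let $a'_i$ be $\psi(a_i)$ rounded down to a multiple of $1/m$. The function $\log p$ is 1-Lipschitz, and a vertex block has $3m$ observations. Its likelihood at $(b_v,a)$ is therefore at most $e^6$ times its likelihood at $(b'_v,a')$.

There are at most $(6m\log m+1)^3$ possible vectors $a'$. If $v$ is far, then $|b'_v-a'_i|>h-1$ for all $i$.

*Vertex blocks.* Fix $a'$, and let $P_b$ be the law of the labels in a vertex block with weight $b$. Its Fisher information is
$$
m\sum_ip(b-a'_i)\,p(a'_i-b)\le m\sum_ie^{-|b-a'_i|}.
$$
For an interval $J$ and a point $b_0\in J$, we have
$$
\sup_{b\in J}P_b(y)\le P_{b_0}(y)+\int_J|\partial_bP_b(y)|\,db.
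$$
Summing over $y$ and applying the Cauchy–Schwarz inequality gives
$$
\sum_y\sup_{b\in J}P_b(y)\le1+\sqrt m\sum_{i=1}^3\int_Je^{-|b-a'_i|/2}\,db .
$$
For $J=\mathbb R$ this is $1+12\sqrt m$. The values allowed for a far vertex form at most four intervals, which together give at most $4+12\sqrt m\,e^{-(h-1)/2}$. As $m\ge M$, a vertex block contributes at most
$$
24\sqrt m\ \text{ in general},\qquad24\sqrt m\,M^{-1/4}\ \text{ if the vertex is far}. \tag{9}
$$

*Combining the blocks.* Every weight vector determines a triple $(a',F,D)$ satisfying (7). Bound $\hat P(y)$ by the sum, over these triples, of $e^{6n}$ times the product of the blockwise suprema. The sum over $y$ then factorizes. By (7), (8) and (9),
$$
S\le(6m\log m+1)^3\;2^{n+|E|}\,(24e^6)^n\,3^{|E|}\,M^{-\gamma n/8}\,A .
$$
We have $\log(48e^6)+\frac52\log6<15$, and $\gamma\log M\ge144$. Hence, for large $n$,
$$
r^*\le\log A-3n+O(\log m)\le\log A-2n .
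$$

For colorable graphs, (6) gives $r^*\ge\log A-n/2$. An estimate with error at most $n/2$ distinguishes the two cases. Since $d\le3Mn$, the theorem holds with $c=1/(6M)$. ∎

### 4.5. Proof of Theorem 6

Fix $y$. Call an index $t$ *active* if there are numbers $c_s\ge0$ with
$$
y_tx_t+\sum_{s>t}c_sy_sx_s=0.
$$
Let $k(y)$ be the number of active indices. This is the orientation activity of Las Vergnas (1984), whose identity $\sum_y2^{-k(y)}=N$ is recovered along the way.

Suppose that the cell of $y$ is nonempty for the features $\lambda^sx_s$ and thresholds $Z$. For an active $t$, add the inequality for $t$ to the inequalities for $s>t$ multiplied by $c_s\lambda^{t-s}$. The weight vector cancels, leaving
$$
y_tZ_t+\sum_{s>t}c_s\lambda^{t-s}y_sZ_s<0 .
$$
As $\lambda\to\infty$, the probability that this holds for every active $t$ tends to $2^{-k(y)}$. By Lemma 1, there are almost surely exactly $N$ nonempty cells. Taking expectations and letting $\lambda\to\infty$ gives
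$$
N\le\sum_y2^{-k(y)}. \tag{10}
$$

If $t$ is not active, Farkas' lemma gives a vector $\xi_t$ with $y_t\langle x_t,\xi_t\rangle>0$ and $y_s\langle x_s,\xi_t\rangle\ge0$ for all $s>t$. Take
$$
w=\sum_{t\text{ not active}}\lambda^{1/2-t}\xi_t .
$$
Consider the margin $y_s\langle\lambda^sx_s,w\rangle$. The terms with $t<s$ are nonnegative, and the terms with $t>s$ are $O(\lambda^{-1/2})$. If $s$ is not active, the term with $t=s$ tends to $+\infty$.

Thus $\liminf_{\lambda\to\infty}\hat P(y)\ge2^{-k(y)}$ for the rescaled features. With (10) this gives $\liminf S\ge N$, while Theorem 2 gives $S\le N$.

Finally, $N(x^T)\le\sum_{k\le d}\binom Tk$. Equality holds when every set of at most $d$ features is independent. ∎

## Appendix A. Proof of Lemma 1

Let $K_z(y)$ be the closed polyhedron obtained from $C_z(y)$ by making all inequalities weak.

(i) Let $I$ be regular and put $y=Y(I,z)$. The point $w_I$ satisfies the inequalities with $t\notin I$ strictly, and those with $t\in I$ with equality. Since the vectors indexed by $I$ are independent, a small perturbation makes the latter strict as well. Thus $C_z(y)\ne\emptyset$.

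For every $w\in K_z(y)$,
$$
\langle w_I,w-w_I\rangle=\sum_{t\in I}|\alpha_t|\,y_t(\langle x_t,w\rangle-z_t)\ge0 .
$$
So $w_I$ is the unique point of least norm in $K_z(y)$, and $I$ is the set of constraints that are tight there. Hence $y$ determines $I$.

(ii) Suppose that $C_z(y)\ne\emptyset$, and let $w_0$ be the point of least norm in $K_z(y)$. By the optimality conditions, $w_0$ is a nonnegative combination of the vectors $y_tx_t$ whose constraints are tight. By Carathéodory's theorem for cones, we may choose a combination with strictly positive coefficients on an independent set $I$.

Then $w_0=w_I$, and $\operatorname{sign}\alpha_t=y_t$ for $t\in I$. For $t\notin I$ we have $y_te_t(I,z)\ge0$, and regularity makes this inequality strict. Thus $y=Y(I,z)$. ∎

## Appendix B. Computing the Fit

The maximum likelihood need not be attained. We show that a near-maximizer of polynomial encoding length always exists.

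Choose $w$ with $P(y\mid w)\ge\max\{2^{-T},e^{-\eta/4}\hat P(y)\}$. Its margins $\mu_t=y_t\langle x_t,w\rangle$ satisfy $e^{\mu_t}\ge p(\mu_t)\ge2^{-T}$, so $\mu_t\ge-T$.

Let $\mu'_t$ be $\min\{\mu_t,\log(8T/\eta)\}$ rounded down to a multiple of $\eta/(8T)$. The function $\log p$ is increasing and 1-Lipschitz, and $\log p(u)\ge-e^{-u}$. Therefore every solution $w'$ of
$$
y_t\langle x_t,w'\rangle\ge\mu'_t,\qquad t=1,\dots,T,
$$
satisfies $P(y\mid w')\ge e^{-\eta/4}P(y\mid w)\ge e^{-\eta/2}\hat P(y)$.

This system is feasible, since $w$ solves it. Its data are rational and have polynomial encoding length. It therefore has a solution in the cube $[-2^q,2^q]^d$, where $q$ is a fixed polynomial in $L$ and $\log(1/\eta)$.

The function $-\log P(y\mid\cdot)$ is convex and can be evaluated to any precision in polynomial time. The ellipsoid method (Grötschel et al., 1988) minimizes it over this cube within $\eta/2$, deterministically and in polynomial time. Its output is the required $\hat w(y)$. ∎
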